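\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{A Short Proof of the Quantum Speedup in Adaptive Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
AdaBoost turns $T$ weak classifiers into a weighted vote. Wang, Ma, Hsieh and Yung showed that a quantum computer can estimate the coefficients of this vote, round by round, to precision $\epsilon$ with $O(\hat cT^2/\epsilon)$ queries and $O(\hat c^2/\epsilon^2)$ training points, where $\hat c$ is the largest example weight. Here we give a short, self-contained proof. Each coefficient is the logarithm of a ratio of two amplitudes, and a second-moment calculation controls both. The proof needs no weight register, no theorem on phase or amplitude estimation, and no tail bound beyond Markov's inequality. It also replaces $\hat c$ by $\sqrt{\hat c}$ in both bounds. As a supplement, we bound the errors passed from one round to the next, which the original analysis leaves aside.
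\end{abstract}

\maketitle

\textit{Introduction---}
A classifier that barely beats a coin toss is of little use alone, but a weighted vote of many such classifiers can be very accurate. The AdaBoost algorithm of Freund and Schapire~\cite{FS} builds this vote one coefficient at a time. Every coefficient calls for an average over the training set, and quantum computers can estimate averages quadratically faster than classical ones~\cite{BHMT,Montanaro}.

Wang, Ma, Hsieh and Yung~\cite{WMHY} obtained such a speedup for a given list of possibly probabilistic classifiers. The proof of their main result (Theorem~3 there) writes each example weight into a register by reversible arithmetic, converts it to an angle, and erases the intermediate values. It then analyzes a rotation in a plane, invokes phase estimation, translates the angle error back, and applies Hoeffding's inequality. Quoting amplitude estimation~\cite{BHMT,AR} would shorten that argument, but only by moving the source of the speedup into a citation. Later quantum boosting algorithms~\cite{AM,IdW,ACNW} solve a different problem: they generate the classifiers themselves and bound the error of the final vote.

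In this Letter we prove the theorem of Ref.~\cite{WMHY} from first principles. Two observations make the proof short. First, a coefficient does not depend on the normalization of the weights. The weights can therefore be replaced by a chain of one-qubit filters, with no arithmetic in superposition. Second, the right quantity to estimate is the amplitude of passing the filters. Its measurement error and its sampling error each have a mean square that can be bounded in a few lines.

The tools have a history. Boosting by filtering goes back to Schapire~\cite{Schapire}, and Izdebski and de Wolf~\cite{IdW} filter coherently with unnormalized weights. The ratio form of the coefficients appears in Ref.~\cite{SS}. Our measurement is that of Brassard, H{\o}yer, Mosca and Tapp~\cite{BHMT} with a tapered control register. Tapering to reduce the mean-square error is standard in phase estimation~\cite{LP,BDM} and has been applied to amplitude estimation~\cite{KWMY}. We use a triangular taper, for which the calculation is immediate.

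\textit{Binary Classification---}
An input $x$ is drawn from a distribution $D$ and has a label $y(x)=\pm1$. The basis classifiers $H_1,\dots,H_T$ take values $\pm1$. They may be random, independently of each other given $x$. The strong classifier is $\operatorname{sgn}\sum_t\alpha_tH_t(x)$. Put
\[
z_t=H_t(x)\,y(x),
\]
so that $z_t=-1$ marks a mistake. Let $\ind_t^\pm$ be the indicator of $z_t=\pm1$, and let $q_t(\pm|x)$ be the probability of this event given $x$.

The training sample $S=(x_1,\dots,x_N)$ consists of independent labeled draws from $D$. We write $\E_D$ for the average over $x\sim D$ and the answers of the classifiers, and $\E_S$ for the same average with $x$ uniform in $S$. A plain $\E$ refers to the draw of $S$ and to measurement outcomes.

\textit{Probabilistic AdaBoost---}
The optimal coefficients of Ref.~\cite{WMHY} are given by $W_1=1$ and
\begin{equation}\label{eq:ada}
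\begin{gathered}
R_t^\pm=\E_D[W_t\ind_t^\pm],\qquad
\alpha_t=\frac12\ln\frac{R_t^+}{R_t^-},\\
W_{t+1}=\frac{W_t}{2R_t^\pm}\quad\text{when }z_t=\pm1 .
\end{gathered}
\end{equation}
The update keeps $\E_DW_t=1$, so $R_t^+=1-R_t^-$. The weighted error $R_t^-$ is assumed to lie in $(0,1)$, so that $\alpha_t$ is finite. As in the appendix of Ref.~\cite{WMHY}, the largest weight is
\[
\hat c=\prod_{t=1}^T\frac1{2\min(R_t^+,R_t^-)} .
\]

We rescale the weights into acceptance probabilities. Define the filter
\begin{equation}\label{eq:filter}
f_t=\prod_{i\le t}e^{-|\alpha_i|-\alpha_iz_i},\qquad f_0=1 .
\end{equation}
When $z_i=\pm1$, the $i$th factor equals $\min(R_i^+,R_i^-)/R_i^\pm\le1$. Hence $f_t=m_tW_{t+1}$, where
\[
m_t=\prod_{i\le t}2\min(R_i^+,R_i^-)\ge1/\hat c .
\]
The two amplitudes
\[
A_t^\pm=\sqrt{\E_D[f_{t-1}\ind_t^\pm]}=\sqrt{m_{t-1}R_t^\pm}
\]
therefore satisfy
\begin{equation}\label{eq:ratio}
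\alpha_t=\ln\frac{A_t^+}{A_t^-},\qquad
(A_t^\pm)^2\ge\frac{m_t}2\ge\frac1{2\hat c}.
\end{equation}

\textit{Quantum AdaBoost---}
We work in the model of Ref.~\cite{WMHY}. A query is one use of a unitary
\[
\hat{\mathcal H}_t\ket x\ket0
=\ket x\Big(\sqrt{q_t(+|x)}\,\ket0+\sqrt{q_t(-|x)}\,\ket1\Big)
\]
or of its inverse. Other operations, including loading the sample in superposition, are not counted.

The guarantee proved in Ref.~\cite{WMHY} is round by round: iteration $t$ uses the exact values from the earlier iterations and succeeds with constant probability. (Arunachalam and Maity~\cite{AM} also point out this use of exact values.) Theorem~\ref{thm:main} is that result, with $\sqrt{\hat c}$ in place of $\hat c$. The next section explains what happens without exact values.

\begin{thm}[Query complexity]\label{thm:main}
Let $0<\epsilon\le1$, and let $M\ge21\sqrt{\hat c}/\epsilon$ be an integer. There is a $T$-round quantum algorithm that uses one sample of size $N=M^2$ and at most $4MT(T+1)$ queries in total. Its round $t$, given $\alpha_1,\dots,\alpha_{t-1}$, returns a number $a_t$ such that $|a_t-\alpha_t|\le\epsilon$ with probability at least $2/3$.
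\end{thm}

Thus $O(\sqrt{\hat c}\,T^2/\epsilon)$ queries and $O(\hat c/\epsilon^2)$ points suffice. Since $\hat c\ge1$, the bounds of Ref.~\cite{WMHY} follow. The weighted error $R_t^-=1/(1+e^{2\alpha_t})$ is a $\frac12$-Lipschitz function of $\alpha_t$, so it too is obtained to precision $\epsilon$.

\begin{proof}
Fix $t$ and a sign, and write $A=A_t^\pm$. We estimate $A$ with mean-square error at most $4/M^2$.

\emph{Filtering.}
Prepare $N^{-1/2}\sum_k\ket k\ket{x_k}$ and query $\hat{\mathcal H}_1,\dots,\hat{\mathcal H}_t$ into fresh qubits. For each $i<t$, rotate a flag qubit, controlled on the $i$th answer, so that it reads $1$ with probability $e^{-|\alpha_i|-\alpha_iz_i}$. Call the resulting state $\ket\psi=U\ket0$. Let $\Pi$ project onto the event that all flags read $1$ and $z_t$ has the chosen sign. Then $B=\|\Pi\ket\psi\|$ satisfies $B^2=\E_S[f_{t-1}\ind_t^\pm]$.

\emph{Sampling error.}
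The number $B^2$ is an average of $N$ independent variables in $[0,1]$ with mean $A^2$, so its variance is at most $A^2/N$. Since $|B-A|\le|B^2-A^2|/A$,
\begin{equation}\label{eq:sample}
\E(B-A)^2\le1/N=1/M^2 .
\end{equation}

\emph{Measurement error.}
Fix $S$. Let $Z=1-2\Pi$ and $G=(2\ket\psi\bra\psi-1)Z$. From $G^\dagger\ket\psi=Z\ket\psi$ and $G\ket\psi=2(1-2B^2)\ket\psi-Z\ket\psi$ we get
\[
(2-G-G^\dagger)\ket\psi=4B^2\ket\psi .
\]
So $\ket\psi$ is a sum of eigenvectors of the unitary $G$ whose eigenvalues $\lambda$ satisfy $|1-\lambda|=2B$.

Put $h_j=\min(j,2M-j)$ and prepare, up to normalization,
\[
\ket\Psi=\sum_{j=0}^{2M-1}h_j\ket j\otimes G^j\ket\psi .
\]
Let $X$ be the unitary shift $\ket j\mapsto\ket{j-1}$ of the first register, with $\ket0\mapsto-\ket{2M-1}$. Measure in the eigenbasis of $X$, obtain an eigenvalue $\omega$, and output
\[
\hat A=|1-\omega|/2 .
\]
This is positive, because $X^{2M}=-1$.

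The operators $X$ and $G$ act on different registers. We may therefore imagine measuring $G$ as well, with outcome $\lambda$, without changing the law of $\omega$. The triangle inequality gives $|\hat A-B|\le|\omega-\lambda|/2$. Since $h_0=h_{2M}=0$,
\[
(X-G)\ket\Psi=\sum_{j=0}^{2M-1}(h_{j+1}-h_j)\ket j\otimes G^{j+1}\ket\psi .
\]
Every difference $h_{j+1}-h_j$ is $\pm1$, while $\sum_jh_j^2=(2M^3+M)/3$. Hence
\begin{equation}\label{eq:measure}
\E(\hat A-B)^2\le\frac{\E|\omega-\lambda|^2}{4}
=\frac{\|(X-G)\ket\Psi\|^2}{4\,\|\ket\Psi\|^2}\le\frac1{M^2}.
\end{equation}

\emph{The coefficient.}
Do this for both signs and return $a_t=\ln(\hat A_t^+/\hat A_t^-)$. By \eqref{eq:sample} and \eqref{eq:measure}, $\E(\hat A-A)^2\le4/M^2$. By \eqref{eq:ratio} and Markov's inequality, both ratios $\hat A_t^\pm/A_t^\pm$ lie within $\epsilon/3$ of $1$, except with probability at most $144\hat c/(\epsilon M)^2<1/3$. When they do,
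\[
|a_t-\alpha_t|\le\ln\frac{1+\epsilon/3}{1-\epsilon/3}\le\epsilon .
\]

\emph{Cost.}
Preparing $\ket\Psi$ takes one use of $U$ and $2M-1$ controlled uses of $G=U(2\ket0\bra0-1)U^\dagger Z$. Only the two reflections need the control. Each use of $U$ or $U^\dagger$ makes $t$ queries, so round $t$ makes at most $8Mt$. Summing over $t$ gives $4MT(T+1)$.
\end{proof}

\textit{Accumulated Errors---}
The proof of the theorem of Ref.~\cite{WMHY} is now complete, and this section goes beyond it. In an actual run, the filters of round $t$ are built from the estimates $a_1,\dots,a_{t-1}$. These are inexact, and they depend on the sample that is being reused. The same algorithm tolerates both effects.

\begin{thm}[Precision of a complete run]\label{thm:run}
There is an absolute constant $K$ with the following property. Let $0<\epsilon\le1$ and $M\ge KT\sqrt{\hat c}/\epsilon$. Run the algorithm of Theorem~\ref{thm:main} on one sample of size $M^2$, with its own outputs $a_i$ in place of the $\alpha_i$. Then, with probability at least $2/3$,
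\[
\sum_{t=1}^T|a_t-\alpha_t|\le\epsilon .
\]
\end{thm}

If $T=O(\sqrt{\hat c})$, we can take $M=O(\hat c/\epsilon)$. The bounds $O(\hat cT^2/\epsilon)$ and $N=O(\hat c^2/\epsilon^2)$ then hold for all coefficients at once, with no exact values supplied. This covers bounded $T$, the regime adopted at the end of the proof in Ref.~\cite{WMHY}. It also covers the usual boosting regime, where $R_t^-\le\frac12-\gamma$ for all $t$ and $T\ge1/\gamma^2$. There
\[
\hat c\ge(1-2\gamma)^{-T}\ge e^{2\sqrt T}\ge T^2 .
\]

Some restriction on $T$ is unavoidable. If no exact values are supplied and $T$ is arbitrary, the sample bound $O(\hat c^2/\epsilon^2)$ is false, even for a single coefficient.

\begin{thm}[Sample size of a complete run]\label{thm:lower}
For every $T\ge2$ there are $T$ deterministic classifiers and a family of distributions, each with $\hat c=2$, for which the following holds. Suppose that an algorithm receives only the sample and the oracles, and that on each of these distributions it estimates $\alpha_T$ within $1/4$ with probability at least $2/3$. Then $N\ge\log_2(T-1)-2$, however many queries it makes.
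\end{thm}

Both theorems are proved in the appendix.

\textit{Discussion and Conclusion---}
The speedup rests on the identity \eqref{eq:ratio} and the two mean-square bounds \eqref{eq:sample} and \eqref{eq:measure}. A sample of $N$ points fixes an amplitude to within $1/\sqrt N$, and $O(M)$ uses of the circuit measure it to within $1/M$. The two errors match at $M=\sqrt N$, which explains the query count $O(\sqrt N\,T^2)$. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\caption{Resources for precision $\epsilon$, up to constant factors.}\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
Result & Guarantee & Sample & Queries\\
\hline
Ref.~\cite{WMHY} & each round & $\hat c^2/\epsilon^2$ & $\hat c\,T^2/\epsilon$\\
Theorem~\ref{thm:main} & each round & $\hat c/\epsilon^2$ & $\sqrt{\hat c}\,T^2/\epsilon$\\
Theorem~\ref{thm:run} & total error of a run & $\hat c\,T^2/\epsilon^2$ & $\sqrt{\hat c}\,T^3/\epsilon$\\
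\hline
\end{tabular}
\end{table}

The bound \eqref{eq:sample} also applies when each classifier is evaluated classically once on each point. The classical algorithm thus shares the gain in $\hat c$, and the speedup in $N$ remains quadratic. We have not determined the best dependence of the sample size on $T$ for a complete run. At fixed $\hat c$ and $\epsilon$, Theorems~\ref{thm:run} and~\ref{thm:lower} leave a gap between $\log T$ and $T^2$.

\begin{thebibliography}{99}
\bibitem{FS} Y.~Freund and R.~E.~Schapire, J. Comput. Syst. Sci. \textbf{55}, 119 (1997).
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp, \emph{Quantum amplitude amplification and estimation}, Contemp. Math. \textbf{305}, 53 (2002).
\bibitem{Montanaro} A.~Montanaro, \emph{Quantum speedup of Monte Carlo methods}, Proc. R. Soc. A \textbf{471}, 20150301 (2015).
\bibitem{WMHY} X.~Wang, Y.~Ma, M.-H.~Hsieh, and M.~Yung, \emph{Quantum speedup in adaptive boosting of binary classification}, arXiv:1902.00869.
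\bibitem{AR} S.~Aaronson and P.~Rall, \emph{Quantum approximate counting, simplified}, arXiv:1908.10846.
\bibitem{AM} S.~Arunachalam and R.~Maity, \emph{Quantum boosting}, arXiv:2002.05056.
\bibitem{IdW} A.~Izdebski and R.~de~Wolf, \emph{Improved quantum boosting}, arXiv:2009.08360.
\bibitem{ACNW} A.~Abbas, Y.~Chen, T.~Nguyen, and R.~de~Wolf, \emph{QuantumBoost: A lazy, yet fast, quantum algorithm for learning with weak hypotheses}, arXiv:2510.05089.
\bibitem{Schapire} R.~E.~Schapire, \emph{The strength of weak learnability}, Mach. Learn. \textbf{5}, 197 (1990).
\bibitem{SS} R.~E.~Schapire and Y.~Singer, \emph{Improved boosting algorithms using confidence-rated predictions}, Mach. Learn. \textbf{37}, 297 (1999).
\bibitem{LP} A.~Luis and J.~Pe\v{r}ina, \emph{Optimum phase-shift estimation and the quantum description of the phase difference}, Phys. Rev. A \textbf{54}, 4564 (1996).
\bibitem{BDM} V.~Bu\v{z}ek, R.~Derka, and S.~Massar, \emph{Optimal quantum clocks}, Phys. Rev. Lett. \textbf{82}, 2207 (1999).
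\bibitem{KWMY} Y.~Koizumi, K.~Wada, W.~Mizukami, and N.~Yoshioka, \emph{Comprehensive study on Heisenberg-limited quantum algorithms for multiple observables estimation}, arXiv:2505.00698.
\bibitem{KW} J.~Kivinen and M.~K.~Warmuth, \emph{Boosting as entropy projection}, in Proc. COLT (1999), p.~134.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:run}}

We compare the computed and exact weights through an unnormalized relative entropy. Potentials of this kind are standard in boosting~\cite{KW}, and one is used for approximate quantum updates in Ref.~\cite{ACNW}. The feature that matters here is that the filters decrease: $f_t\le f_{t-1}$.

Let $\tilde f_t$ be the filter \eqref{eq:filter} with $a_i$ in place of $\alpha_i$. Put
\[
B_t^\pm=\sqrt{\E_S[f_{t-1}\ind_t^\pm]},\qquad
\tilde B_t^\pm=\sqrt{\E_S[\tilde f_{t-1}\ind_t^\pm]} .
\]
The output $\hat A_t^\pm$ is now an estimate of $\tilde B_t^\pm$. Define $\delta_t\ge0$ by
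\[
\delta_t^2=\sum_\pm\Big[(B_t^\pm-A_t^\pm)^2+(\hat A_t^\pm-\tilde B_t^\pm)^2\Big].
\]
The bound \eqref{eq:sample} applies to the first term, because the exact filter does not depend on $S$. The bound \eqref{eq:measure} applies to the second, conditionally on $S$ and the earlier outcomes. So $\E\delta_t^2\le4/M^2$, and with probability at least $2/3$,
\begin{equation}\label{eq:good}
\sum_{t=1}^T\delta_t^2\le12T/M^2 .
\end{equation}
Assume \eqref{eq:good}; the rest of the argument is deterministic. The numbers $\eta_t=\delta_t/\sqrt{m_t}$ are at most $\sqrt{12}/K$, and so are small for large $K$. All implied constants below are absolute and independent of $K$.

Set $d_t=\alpha_t-a_t$ and $u_t=\sum_{i\le t}d_iz_i$. We prove $\sum_{t\le n}|d_t|\le\epsilon$ by induction on $n$. The case $n=0$ is trivial. Suppose the claim holds for $n-1$, and let $t\le n$.

\emph{One round.}
Since $\sum_{i<t}|d_i|\le1$, the ratio $\tilde f_{t-1}/f_{t-1}$ lies in $[e^{-2},e^2]$. Thus $B_t^\pm/e\le\tilde B_t^\pm\le eB_t^\pm$. Using $A_t^\pm\ge\sqrt{m_t/2}$, we obtain in turn
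\[
B_t^\pm=A_t^\pm\big(1+O(\eta_t)\big),\qquad
\hat A_t^\pm=\tilde B_t^\pm\big(1+O(\eta_t)\big).
\]
In particular, $\hat A_t^\pm/A_t^\pm$ lies between two positive constants. Hence $d_t=O(1)$, and $u_{t-1}$ and $u_t$ are $O(1)$ pointwise.

The factor $f_t/f_{t-1}$ depends only on $z_t$, and $\E_D[f_t\ind_t^\pm]=m_t/2$. Therefore
\[
\E_S[f_t\ind_t^\pm]=\frac{m_t}2\Big(\frac{B_t^\pm}{A_t^\pm}\Big)^2
=\frac{m_t}2\big(1+O(\eta_t)\big).
\]
It follows that the two numbers $\E_S[f_te^{u_t}\ind_t^\pm]$ are $O(m_t)$. As $f_te^{u_t}$ is a constant multiple of $\tilde f_t$, their ratio is
\[
e^{-2a_t}\Big(\frac{\tilde B_t^+}{\tilde B_t^-}\Big)^2
=\Big(\frac{\hat A_t^-\tilde B_t^+}{\hat A_t^+\tilde B_t^-}\Big)^2=1+O(\eta_t).
\]
Since $z_t=\ind_t^+-\ind_t^-$, both $\E_S[f_tz_t]$ and $\E_S[f_te^{u_t}z_t]$ are $O(m_t\eta_t)$. For large $K$ we conclude that
\begin{equation}\label{eq:balance}
\E_Sf_t\ge\frac{m_t}2,\qquad
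\E_S[f_tz_t(e^{u_t}-1)]=O(\sqrt{m_t}\,\delta_t).
\end{equation}

\emph{Summing the rounds.}
Let $\phi(u)=e^u-1-u\ge0$ and $\Phi_t=\E_S[f_t\phi(u_t)]$. We have $u_t-u_{t-1}=d_tz_t$, and $\phi''(u)=e^u$ is bounded below between $u_{t-1}$ and $u_t$. Taylor's theorem at $u_t$ gives an absolute constant $\kappa>0$ with
\[
\phi(u_t)-\phi(u_{t-1})+\kappa d_t^2\le d_tz_t(e^{u_t}-1).
\]
Multiply by $f_t$ and apply $\E_S$. By \eqref{eq:balance} and $f_t\le f_{t-1}$,
\[
\Phi_t-\Phi_{t-1}+\tfrac\kappa2m_td_t^2\le O\big(\sqrt{m_t}\,|d_t|\,\delta_t\big).
\]
Sum over $t\le n$, using $\Phi_0=0\le\Phi_n$. The Cauchy--Schwarz inequality and \eqref{eq:good} give
\[
\sum_{t\le n}m_td_t^2=O\Big(\sum_{t\le n}\delta_t^2\Big)=O(T/M^2).
\]
Since $m_t\ge1/\hat c$, a second use of Cauchy--Schwarz gives
\[
\sum_{t\le n}|d_t|\le\Big(T\hat c\sum_{t\le n}m_td_t^2\Big)^{1/2}
=O\Big(\frac{T\sqrt{\hat c}}M\Big)=O\Big(\frac\epsilon K\Big).
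\]
For large $K$ this is at most $\epsilon$, which closes the induction. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use the standard second-moment comparison of a distribution with a mixture. Let the inputs be strings $x\in\{\pm1\}^T$, let $y\equiv1$, and let $H_t(x)$ be the $t$th coordinate of $x$. Under $D_0$ the coordinates are independent, the first $T-1$ are uniform, and the last equals $1$ with probability $3/4$. For $1\le j<T$, obtain $D_j$ from $D_0$ by overwriting coordinate $j$ with coordinate $T$.

Under $D_0$, the first $T-1$ weighted errors are $1/2$ and the last is $1/4$. Thus $\alpha_T=\frac12\ln3>\frac12$. Under $D_j$, the $j$th weighted error is $1/4$ and all others are $1/2$, because round $j$ also balances coordinate $T$. Thus $\alpha_T=0$. In every case $\hat c=2$.

View the sample as an $N\times T$ matrix. The likelihood ratio $L_j$ of $D_j^N$ to $D_0^N$ equals $2^N$ if columns $j$ and $T$ agree, and $0$ otherwise. Under $D_0^N$ these $T-1$ events are independent, each of probability $2^{-N}$. So the average $L$ of the $L_j$ has mean $1$ and variance at most $2^N/(T-1)$.

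Let $p(S)$ be the probability that the output exceeds $1/4$ on the sample $S$. The oracles are the same for all the distributions, so the function $p$ is too. Write $\E_0$ for expectation under $D_0^N$. Correctness requires $\E_0[p]\ge2/3$ and $\E_0[Lp]\le1/3$. Hence
\[
\frac13\le\E_0\Big[(1-L)\Big(p-\frac12\Big)\Big]\le\frac12\sqrt{\frac{2^N}{T-1}} .
\]
This gives $2^N\ge\frac49(T-1)$, and the theorem follows. \qed

\end{document}
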